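\documentclass[10pt,journal,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ta}{\theta^{\mathrm a}}
\newcommand{\ML}{\textsc{MaxLoad}}

\begin{document}
\title{Exact Optimal Oblivious Load-Balancing for Sparse Traffic in Square and Even-Sided Torus Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An oblivious routing fixes a fractional flow for each source-destination pair before the traffic is known. We study its worst-case link load on a torus when each node sends and receives at most one unit and the total traffic is at most $k$. For the $N\times N$ torus with unit capacities and $k\le N^2/2$, Ramakanth and Modiano showed that the optimum is about $\sqrt{2k}/4$, and found it exactly when $2k$ is a perfect square. We give an exactly optimal routing for every $k$ on every torus with even side lengths, in any dimension and with any capacity per dimension. The routing spreads traffic around the source and the destination according to one unimodal distribution, and antipodal traffic alone certifies its optimality. If some sides are odd, its load exceeds the optimum by at most $1/(4c_{\min})$, where $c_{\min}$ is the least capacity. For unit capacities we obtain the exact optimum in closed form on the $N\times N$ torus for all $N\ge3$ and all $k$, on the $N\times N\times N$ torus for even $N$ and all $k$, and on the $N$-ary $m$-cube for $k\le(2\lfloor N/2\rfloor)^m/m!$.
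\end{abstract}

\begin{IEEEkeywords}
oblivious routing, load-balancing, torus networks, sparse traffic, hose model
\end{IEEEkeywords}

\section{Introduction}
Routes often have to be installed long before the traffic that will use them is known. The operator must then choose routes that keep every link lightly loaded over a whole class of demands. Two features of practical networks make this choice more specific. The topology is often a torus: two-dimensional in models of Low-Earth Orbit constellations, and of dimension three or more in parallel computers. Also, the traffic is often sparse, with only a few nodes busy at a time. We ask for the least worst-case link load $\theta^*$ that a fixed routing can guarantee on a torus when at most $k$ sources and $k$ destinations are active.

Without sparsity this is routing under the hose model \cite{duffield}. Valiant Load-Balancing (VLB) \cite{valiant}, which relays all traffic through a uniformly random node, is optimal for that model on symmetric tori \cite{dally}. On any given network the best oblivious routing solves a linear program \cite{towles,applegate}, which symmetry makes smaller \cite{towles,structured}. On a torus the reduced program still contains a separate flow for each destination, and it does not reveal what an optimal routing looks like.

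The closest earlier work is that of Ramakanth and Modiano \cite{rm}, who introduced the sparse problem. For the $N\times N$ torus with unit capacities and $k\le N^2/2$, their Theorems 1 and 2 give
\begin{equation}\label{eq:old}
\tfrac12\big\lfloor\sqrt{k/2}\big\rfloor\le\theta^*\le\tfrac12\big\lceil\sqrt{k/2}\big\rceil .
\end{equation}
The upper bound is attained by their three-phase Local Load-Balancing (LLB) scheme. Their appendices sharpen both sides, but the bounds meet only when $2k$ is a perfect square. For rectangular tori with capacities $c_1,c_2$, their bounds in the sparse range carry additive errors, of size $1/\min(c_1,c_2)$ on the upper side. For the $N$-ary $m$-cube they state $\theta^*\approx(m!\,k)^{1/m}/(2m)$ for $k\le N^m/m!$ and omit the detailed proof. We know of no later improvement of these results.

Throughout, flows are fractional, all sides have length at least $3$, and the capacity of a link depends only on its dimension. Our contributions are as follows.
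\begin{enumerate}
\item We construct a routing, Unimodal Load-Balancing (ULB), that is exactly optimal on every torus with even sides, for every dimension, all capacities and every $k$. On these tori, restricting the traffic to antipodal pairs does not lower the optimum (Theorems \ref{thm:lb} and \ref{thm:ub}).
\item On tori with odd sides, we show that ULB is within an additive $1/(4c_{\min})$ of the optimum, whatever the dimension and $k$ (Theorem \ref{thm:ub}).
\item We replace \eqref{eq:old} by an exact formula for every $k$ and every $N$, odd or even (Theorem \ref{thm:square}).
\item For the unit-capacity $N$-ary $m$-cube we give an exact formula on a range that includes $k\le(2\lfloor N/2\rfloor)^m/m!$ (Theorem \ref{thm:cube}). For $m=3$ and even $N$ we give one for every $k$ (Theorem \ref{thm:three}).
\end{enumerate}

The three-phase form of the routing and the use of antipodal traffic with a dual potential come from \cite{rm}. We combine them with two ideas from other areas. One is compression of cuts, as used for isoperimetric inequalities by Bollob\'as and Leader \cite{bl}. The other is the principle that minimizers of total variation inherit the Lipschitz constant of the data \cite{ccn,mercier,lmm}. We prove the versions that we need.

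Section \ref{sec:model} sets up the model. Section \ref{sec:prelim} defines a single-flow linear program, which Section \ref{sec:lb} turns into a lower bound and Section \ref{sec:ub} into a routing. Section \ref{sec:closed} gives the closed forms, Section \ref{sec:num} evaluates them, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Model and Problem Formulation}\label{sec:model}
\subsection{Network Model and Notation}
The nodes form the group $V=\Z_{N_1}\times\dots\times\Z_{N_m}$, with $m\ge2$ and $N_i\ge3$. Let $e_i$ be the $i$th unit vector. For each $x\in V$ and $e=\pm e_i$ there is a directed link $(x,e)$ from $x$ to $x+e$, of capacity $c_i>0$. An \emph{$i$-line} is a ring obtained by fixing all coordinates except the $i$th.

Write $|x_i|$ for the distance from $x_i$ to $0$ in the ring $\Z_{N_i}$, and put $|x|=\sum_i|x_i|$. Let $n_i=\lfloor N_i/2\rfloor$ and $t^*=(n_1,\dots,n_m)$. We write $\one_S$ for the indicator of a set or of a single node, $a_+=\max(a,0)$, and $\sigma(S)=\sum_{x\in S}\sigma(x)$.

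\subsection{Routing Policy and Maximum Load}
A \emph{flow} is a nonnegative function on the links. Its \emph{divergence} at a node is the outflow minus the inflow. A routing policy $f$ assigns to each pair $s\ne u$ a flow $f^{s,u}$ with divergence $\one_s-\one_u$. The extra condition $f^{s,u}\le1$ of \cite{rm} can be met by cancelling cycles, which increases no load. For a traffic matrix $d$, let
\[
\ML(f,d)=\max_{i,\;x,\;e=\pm e_i}\frac1{c_i}\sum_{s\ne u}d_{s,u}f^{s,u}(x,e).
\]

\subsection{Sparse and Antipodal Traffic}
For real $k>0$, the class $\D_k$ consists of the nonnegative matrices $(d_{s,u})_{s\ne u}$ whose row and column sums are at most $1$ and whose total is at most $k$. For integer $k$ the vertices of this polytope are matchings with at most $k$ pairs. The worst case over $\D_k$ is then the worst case over hose traffic with at most $k$ sources and $k$ destinations \cite[Lemma 1]{rm}. The \emph{antipodal} class $\A_k\subset\D_k$ consists of the matrices supported on pairs with $u-s=\pm t^*$.

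\subsection{Problem Formulation}
We wish to find
\[
\theta^*=\min_f\max_{d\in\D_k}\ML(f,d)
\]
and a policy that attains it. Let $\ta$ be the same quantity with $\A_k$ in place of $\D_k$. Clearly $\ta\le\theta^*$.

\section{Preliminary Analysis}\label{sec:prelim}
\subsection{Admissible Pairs}
List a ring $\Z_N$ in the \emph{zigzag order} $0,-1,1,-2,2,\dots$, and let $z(a)\in\{0,\dots,N-1\}$ be the position of $a$. Then $|a|=\lceil z(a)/2\rceil$. Every initial segment is an arc of the ring, and the positions of ring neighbors differ by at most $2$.

Define the \emph{reversal} $\bar a$ by $z(\bar a)=N-1-z(a)$. With $n=\lfloor N/2\rfloor$, this is $a+n$ for even $N$ and $n-a$ for odd $N$. Reversal acts on $V$ coordinatewise, so $\bar0=t^*$. Put $\bar\nu(x)=\nu(\bar x)$ and $\bar S=\{\bar x:x\in S\}$.

A probability distribution on $V$ is \emph{unimodal} if it is nonincreasing in the zigzag order along every line. A \emph{down-set} is a set that meets every line in an initial segment, possibly empty. Let $\mu_i(S)$ count the $i$-lines that meet both $S$ and its complement. At least $2\mu_i(S)$ links of dimension $i$ leave $S$, and exactly that many leave a down-set.

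\begin{definition}
A pair $(\lambda,\nu)$ is \emph{admissible} if $\lambda\in\R_{\ge0}^m$, the distribution $\nu$ is unimodal, and every down-set $S$ satisfies
\begin{equation}\label{eq:adm}
\nu(S)-\bar\nu(S)\le2\sum_i\lambda_i\mu_i(S).
\end{equation}
\end{definition}

The uniform distribution is admissible with every $\lambda$. Put $M_i(\nu)=\sum_x\nu(x)|x_i|$ and define the linear program
\begin{equation}\label{eq:Theta}
\Theta=\min_{(\lambda,\nu)\text{ admissible}}\ \max_i\frac{k\lambda_i+M_i(\nu)}{c_i}.
\end{equation}

\subsection{One Displacement Controls All Others}
Call a flow \emph{$\lambda$-bounded} if it is at most $\lambda_i$ on every link of dimension $i$. Condition \eqref{eq:adm} concerns only a source at $0$ and a destination at $t^*$. Unimodality extends it to all pairs.

\begin{lemma}\label{lem:compress}
Let $(\lambda,\nu)$ be admissible. Let $\pi$ and $\pi'$ be maps of the form $x\mapsto(\pi_1(x_1),\dots,\pi_m(x_m))$, where each $\pi_i$ is a bijection of $\Z_{N_i}$. Then there is a $\lambda$-bounded flow with divergence $\nu\circ\pi-\nu\circ\pi'$.
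\end{lemma}

\begin{proof}
By Gale's form of the max-flow min-cut theorem \cite{gale}, a function $\sigma$ with $\sigma(V)=0$ is the divergence of a flow within given capacities if and only if, for every $S$, the capacity leaving $S$ is at least $\sigma(S)$. So it suffices to show that
\[
Q=(\nu\circ\pi)(S)-(\nu\circ\pi')(S)-2\sum_i\lambda_i\mu_i(S)
\]
is at most $0$ for every $S\subset V$.

Fix $j$. On each $j$-line, replace $S$ by the initial segment of the same size. At the same time replace $\pi_j$ by the identity and $\pi'_j$ by the reversal. On each $j$-line the new set picks the largest values of $\nu\circ\pi$ and the smallest values of $\nu\circ\pi'$. Hence the difference of the first two terms of $Q$ does not decrease.

The count $\mu_j$ is unchanged. For $i\ne j$, consider a plane in the directions $i,j$, and let $S_a\subset\Z_{N_j}$ be the section of $S$ in this plane at $x_i=a$. The plane contributes
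\[
\Big|\bigcup_aS_a\Big|-\Big|\bigcap_aS_a\Big|\ge\max_a|S_a|-\min_a|S_a|
\]
to $\mu_i$. Equality holds after the replacement, since the sections are then nested. So $Q$ does not decrease.

Apply this step for $j=1,\dots,m$, and repeat until $S$ no longer changes. The process stops because each change lowers $\sum_{x\in S}\sum_iz(x_i)$. At the end $S$ is a down-set, $\pi$ is the identity and $\pi'$ is the reversal. Then $Q\le0$ by \eqref{eq:adm}.
\end{proof}

\noindent\textbf{Remark.} \textit{By Lemma \ref{lem:compress}, a unimodal $\nu$ satisfies \eqref{eq:adm} exactly when some $\lambda$-bounded flow has divergence $\nu-\bar\nu$. Thus \eqref{eq:Theta} can be written with a single flow and $O(m|V|)$ variables and constraints. On the $N\times N$ torus this is $O(N^2)$, compared with $O(N^4)$ flow variables in \cite[Lemma 4]{rm}.}

\section{Worst-Case Load Lower Bound}\label{sec:lb}
We now show that \eqref{eq:Theta} bounds the load of every routing policy from below, up to a parity term. Let $\kappa_i=0$ if $N_i$ is even and $\kappa_i=1/4$ if $N_i$ is odd.

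\begin{theorem}\label{thm:lb}
For every torus, all capacities $c_i$ and every $k>0$,
\[
\theta^*\ge\ta\ge\Theta-\max_i\frac{\kappa_i}{c_i}.
\]
\end{theorem}

The proof has two steps. The first extracts from an optimal routing an inequality that holds for all potentials $F:V\to\R$. Put $\TV_i(F)=\sum_x|F(x+e_i)-F(x)|$.

\begin{lemma}\label{lem:dual}
There are $\lambda,\gamma\in\R^m_{\ge0}$ with $k\lambda_i+\gamma_i=c_i\ta$ for all $i$ and with the following property. If $w_i^\pm\ge0$ and $F(x\pm e_i)-F(x)\le w_i^\pm$ for all $x$ and $i$, then
\begin{equation}\label{eq:dual}
F(t^*)-F(0)\le\sum_i\big[\lambda_i\TV_i(F)+(w_i^++w_i^-)\gamma_i\big].
\end{equation}
\end{lemma}

\begin{proof}
The maps $x\mapsto v\pm x$, $v\in V$, preserve the capacities and the class $\A_k$. The worst-case load is convex in the routing. By averaging, there is an optimal routing $f$ for $\A_k$ that is invariant under these maps.

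Fix $i$. Maximizing the traffic on the link $(0,e_i)$ over $\A_k$ is a linear program of value at most $c_i\ta$. Its dual gives $\lambda_i,\alpha_s,\beta_u\ge0$ such that
\begin{gather*}
f^{s,u}(0,e_i)\le\lambda_i+\alpha_s+\beta_u\quad\text{if }u-s=\pm t^*,\\
\sum_s\alpha_s+\sum_u\beta_u\le c_i\ta-k\lambda_i=:\gamma_i .
\end{gather*}
Let $g=f^{0,t^*}$. By invariance, $g(x,e_i)=f^{-x,t^*-x}(0,e_i)$ and $g(x,-e_i)=f^{x,x-t^*}(0,e_i)$. Therefore
\[
\sum_x\big(g(x,e)-\lambda_i\big)_+\le\gamma_i\qquad(e=\pm e_i).
\]
Put $\nabla F(x,e)=F(x+e)-F(x)$. Flow conservation gives $F(t^*)-F(0)=\sum_{x,e}g\,\nabla F$. On a link with $e=\pm e_i$ we have
\[
g\,\nabla F\le\lambda_i(\nabla F)_++w_i^\pm(g-\lambda_i)_+ .
\]
The sum of $(\nabla F)_+$ over the links of dimension $i$ is $\TV_i(F)$, and \eqref{eq:dual} follows.
\end{proof}

The second step is the main one. It builds a potential together with an admissible distribution whose cost that potential bounds.

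\begin{lemma}\label{lem:key}
Let $\lambda,w\in\R^m_{\ge0}$ and $\eps>0$. There exist $\nu$ and $F$ such that $(\lambda,\nu)$ is admissible, $|F(x+e_i)-F(x)|\le w_i$ for all $x$ and $i$, and
\begin{multline}\label{eq:key}
2\sum_iw_i\big(M_i(\nu)-\kappa_i\big)\\
\le F(t^*)-F(0)-\sum_i\lambda_i\TV_i(F)+C\eps,
\end{multline}
where $C=2\ln|V|+2|V|\sum_i\lambda_i$.
\end{lemma}

Appendix \ref{app:key} proves Lemma \ref{lem:key}. There $F$ minimizes a smoothed total variation plus a penalty for deviating from a weighted distance function, and $\nu$ is exponential in the deviation. A maximum principle shows that $F$ is no steeper than the distance function. This gives both the Lipschitz bound on $F$ and the unimodality of $\nu$.

\begin{proof}[Proof of Theorem \ref{thm:lb}]
Take $\lambda,\gamma$ from Lemma \ref{lem:dual}. Let $\mathcal N$ be the nonempty polytope of distributions that are admissible with $\lambda$. For any $w\ge0$, combine \eqref{eq:key} with \eqref{eq:dual}, taking $w_i^\pm=w_i$, and let $\eps\to0$. This gives
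\[
\min_{\nu\in\mathcal N}\sum_iw_i\big(M_i(\nu)-\kappa_i-\gamma_i\big)\le0 .
\]
Apply the minimax theorem with $w$ in the probability simplex. It yields one $\nu\in\mathcal N$ with $M_i(\nu)\le\gamma_i+\kappa_i$ for all $i$. Hence $k\lambda_i+M_i(\nu)\le c_i\ta+\kappa_i$ for all $i$.
\end{proof}

\section{Optimal Oblivious Routing for Sparse Traffic}\label{sec:ub}
Fix an admissible pair $(\lambda,\nu)$ and put $\tilde\nu(x)=\frac12(\nu(x)+\nu(-x))$. For each $y\in V$ choose a shortest path from $0$ to $y$. Send $\nu(y)/2$ along it, and $\nu(y)/2$ along its image under $x\mapsto-x$. Call the total flow $g_{\rm out}$, and call the same flow run backwards $g_{\rm in}$. The Unimodal Load-Balancing scheme routes a unit from $s$ to $u$ in three phases.

\noindent$\bullet$ \underline{\textit{First phase}}: Use the translate of $g_{\rm out}$ by $s$. This moves the unit from $s$ to the distribution $\tilde\nu(\cdot-s)$.

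\noindent$\bullet$ \underline{\textit{Second phase}}: Use a $\lambda$-bounded flow $h^{s,u}$ with divergence $\tilde\nu(\cdot-s)-\tilde\nu(\cdot-u)$.

\noindent$\bullet$ \underline{\textit{Third phase}}: Use the translate of $g_{\rm in}$ by $u$. This moves the unit from $\tilde\nu(\cdot-u)$ to $u$.

The flow $h^{s,u}$ exists by Lemma \ref{lem:compress}. Apply the lemma to the maps $x-s$ and $x-u$, then to the maps $s-x$ and $u-x$, and average the two flows. One maximum-flow computation for each displacement $u-s$ finds such a flow. The choice $\lambda=0$ with uniform $\nu$ gives VLB.

\begin{theorem}\label{thm:ub}
Consider any torus, any capacities $c_i$ and any $k>0$.\\
(a) ULB with an admissible pair $(\lambda,\nu)$ has load at most $\max_i(k\lambda_i+M_i(\nu))/c_i$ for every $d\in\D_k$.\\
(b) If all $N_i$ are even, then $\ta=\theta^*=\Theta$, and ULB with a minimizer of \eqref{eq:Theta} is an optimal oblivious routing.\\
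(c) For arbitrary $N_i$, ULB with a minimizer of \eqref{eq:Theta} has load at most $\theta^*+\max_i\kappa_i/c_i$ for every $d\in\D_k$.
\end{theorem}

\begin{proof}
Let $e=\pm e_i$. A shortest path to $y$ and its negative together take $|y_i|$ steps in direction $e$. Therefore
\[
\sum_xg_{\rm out}(x,e)=\sum_xg_{\rm in}(x,e)=M_i(\nu)/2 .
\]
The traffic on the link $(x,e)$ is
\[
\sum_{s\ne u}d_{s,u}\big[g_{\rm out}(x-s,e)+h^{s,u}(x,e)+g_{\rm in}(x-u,e)\big].
\]
The row sums of $d$ bound the first part by $M_i(\nu)/2$, and the column sums bound the third part by $M_i(\nu)/2$. The total of $d$ bounds the second part by $k\lambda_i$. This proves (a), and so $\theta^*\le\Theta$. Parts (b) and (c) now follow from Theorem \ref{thm:lb}.
\end{proof}

\section{Closed Forms for $N$-ary $m$-Cubes}\label{sec:closed}
In this section $N_i=N$ and $c_i=1$ for all $i$, and $n=\lfloor N/2\rfloor$. Each value below is attained by ULB with an explicit distribution and is matched by an explicit potential in Lemma \ref{lem:dual}. The parity term therefore does not appear.

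\subsection{The $N\times N$ Torus}
\begin{theorem}\label{thm:square}
Let $m=2$, $N\ge3$, $k>0$ and $r=\lfloor\sqrt{k/2}\rfloor$. Then
\[
\theta^*=\begin{cases}
\dfrac{k+2r(r+1)}{8r+4}, & k\le\lfloor N^2/2\rfloor,\\[8pt]
\lfloor N^2/4\rfloor/N, & k\ge\lfloor N^2/2\rfloor.
\end{cases}
\]
\end{theorem}

The proof is in Appendix \ref{app:square}. If $\sqrt{k/2}=r+\xi$, the first value equals
\[
\frac{\sqrt{2k}}4-\frac{\xi(1-\xi)}{4r+2}.
\]
So $\theta^*$ is strictly below $\sqrt{2k}/4$ unless $k=2r^2$. For $k\le2n^2$, the lower bound is the interpolation already derived in \cite[Appendix F]{rm}, and the second value is the classical load of VLB. The new parts are the matching routing and the range $2n^2<k<\lfloor N^2/2\rfloor$ for odd $N$.

The optimal distribution is supported on a cross, as in LLB. It differs in keeping the fraction $1/(2r+1)$ at the center, which lowers the second-phase bound from $1/(8r)$ to $1/(8r+4)$.

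\subsection{Arbitrary Dimension}
Define
\[
b_r=\big|\{y\in\Z^{m-1}:\|y\|_1\le r\}\big|,\qquad K_r=2\sum_{j=0}^{r-1}b_j .
\]

\begin{theorem}\label{thm:cube}
Let $m\ge2$, $N\ge3$ and $k>0$. If $K_r\le k\le K_{r+1}$ for an integer $0\le r<n$, then
\begin{equation}\label{eq:cube}
\theta^*=\frac rm+\frac{k-K_r}{2m\,b_r}.
\end{equation}
These ranges cover all $k\le(2n)^m/m!$.
\end{theorem}

The proof is in Appendix \ref{app:cube}. For fixed $m$ we have $K_r=(2r)^m/m!+O(r^{m-1})$, so \eqref{eq:cube} equals $(m!\,k)^{1/m}/(2m)+O(1)$. For even $N$ this proves the estimate of \cite[Theorem 5]{rm} on its whole range and makes it exact.

\noindent\textbf{Remark.} \textit{The scheme sketched in \cite{rm} for $m\ge3$ spreads traffic over $2m$ straight legs of length $r$. Only $O(r)$ links leave those legs, so its second phase puts $\Omega(1/r)$ on some link. Our distribution is supported on $m$ balls of dimension $m-1$, and its second phase puts $O(r^{1-m})$ on every link.}

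\subsection{The $N\times N\times N$ Torus}
For $m=3$ we have $K_r=(4r^3+2r)/3$. Theorem \ref{thm:cube} thus ends near $k=N^3/6$, while VLB becomes optimal at $k=N^3/2$. For the range in between, define
\begin{align*}
W_j&=(N-2j-1)^2+(2j+1)^2,\\
P_j&=\tfrac12N^3-2N^2j+4Nj^2-\tfrac43(4j^3-j).
\end{align*}
Note that $P_0=N^3/2$ and $P_j-P_{j+1}=2W_j$.

\begin{theorem}\label{thm:three}
Let $m=3$ and let $N\ge4$ be even.\\
(a) If $K_n\le k\le N^3/2$, there is an integer $0\le j<n/2$ with $P_{j+1}\le k\le P_j$, and
\begin{equation}\label{eq:three}
\theta^*=\frac N4-\frac j3-\frac{P_j-k}{6W_j}.
\end{equation}
(b) If $k\ge N^3/2$, then $\theta^*=N/4$.
\end{theorem}

In range (a), the optimal distribution is supported on an eight-pointed star in each coordinate plane, the union of a diamond and a square. The proof is in Appendix \ref{app:three}.

\section{Numerical Results}\label{sec:num}
Table \ref{tab} evaluates Theorem \ref{thm:square} on the $12\times12$ torus. The third column is the sharper LLB bound $\min_r\{r/4+k/(8r)\}$ from \cite[Appendix C]{rm}. In two dimensions the gain over that bound is modest, and it is largest for very sparse traffic.

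\begin{table}[h]
\centering
\caption{Worst-case load on the $12\times12$ torus}\label{tab}
\begin{tabular}{cccc}
\hline
$k$ & Interval \eqref{eq:old} & LLB bound & $\theta^*$\\
\hline
4 & $[1/2,\,1]$ & $3/4$ & $2/3$\\
12 & $[1,\,3/2]$ & $5/4$ & $6/5$\\
24 & $[3/2,\,2]$ & $7/4$ & $12/7$\\
40 & $[2,\,5/2]$ & $9/4$ & $20/9$\\
\hline
\end{tabular}
\end{table}

On the $8\times8\times8$ torus, Theorems \ref{thm:cube} and \ref{thm:three} give $\theta^*=\frac13,\frac23,1,\frac43,\frac53,2$ at $k=2,12,38,88,156,256$. The optimum is linear between these points and constant after the last.

\section{Conclusion}\label{sec:concl}
On a torus with even sides, one unimodal distribution and one bound per dimension specify an optimal oblivious routing for sparse traffic, and antipodal demands certify its optimality. With unit capacities, the optimum has a closed form for every $k$ on square tori and on even three-dimensional cubic tori.

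Two questions remain open. For tori with an odd side, outside Theorems \ref{thm:square} and \ref{thm:cube} and the dense range of Appendix \ref{app:cert}, we prove optimality only up to $1/(4c_{\min})$. For $m\ge4$ and even $N$, the optimum between $K_n$ and $N^m/2$ equals \eqref{eq:Theta}, but we have no closed form for it.

\appendices
\section{Proof of Lemma \ref{lem:key}}\label{app:key}
\begin{proof}
\emph{Step 1: an auxiliary graph.} Define an undirected multigraph $H$ on $V$, line by line. If $N_i$ is even, each $i$-line keeps its ring edges. If $N_i$ is odd, nodes of an $i$-line that are consecutive in the zigzag order are joined by two parallel edges. An edge $xy$ of dimension $i$ has weight $\lambda_{xy}=\lambda_i$. When all sides are even, $H$ is just the torus.

Exactly $2\mu_i(S)$ edges of dimension $i$ leave a down-set $S$. Also, every $F$ satisfies
\begin{equation}\label{eq:H}
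\sum_i\lambda_i\TV_i(F)\le\sum_{xy\in H}\lambda_{xy}|F(y)-F(x)|.
\end{equation}
To see this for odd $N_i$, bound the difference across each ring edge by the zigzag steps that it spans. Each step is used twice, because two ring edges leave each proper nonempty initial segment.

Let $\ell_i(a)=|a|$ and $\hat w_i=w_i$ for even $N_i$. Let $\ell_i(a)=z(a)/2$ and $\hat w_i=w_i/2$ for odd $N_i$. Put
\[
\psi(x)=\sum_iw_i\big(\ell_i(x_i)-n_i/2\big).
\]
Then $\psi(\bar x)=-\psi(x)$, and $\psi$ changes by $\pm\hat w_i$ along each edge of $H$ of dimension $i$. The reversal is an automorphism of $H$. So is the reflection $x_i\mapsto-x_i$ when $N_i$ is even, and this reflection preserves $\psi$.

\emph{Step 2: the potential and the distribution.} Let $\Phi(\tau)=\sqrt{\tau^2+\eps^2}$. Its derivative is odd, increasing and bounded by $1$ in absolute value. With $U=F-\psi$, consider
\begin{multline*}
J(F)=\sum_{xy\in H}\lambda_{xy}\Phi\big(F(y)-F(x)\big)\\
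+\eps\ln\sum_x\mathrm e^{U(x)/\eps}+\eps\ln\sum_x\mathrm e^{-U(x)/\eps}.
\end{multline*}
Adding a constant to $F$ does not change $J$. On the subspace $\sum_xF(x)=0$, the function $J$ is strictly convex. It is also coercive there, since $J\ge\max U-\min U$. Let $F$ be its unique minimizer on that subspace.

The function $J$ is invariant under replacing $F(x)$ by $-F(\bar x)$, and under the reflections of Step 1. By uniqueness, $F(\bar x)=-F(x)$ and $U(\bar x)=-U(x)$. For the same reason, when $N_i$ is even, $U$ depends on $x_i$ only through $|x_i|$.

Let $Z=\sum_x\mathrm e^{U(x)/\eps}$ and $\nu=\mathrm e^{U/\eps}/Z$, so that $\bar\nu=\mathrm e^{-U/\eps}/Z$. All partial derivatives of $J$ vanish at $F$, which gives
\begin{align}
\sum_{y:\,xy\in H}\lambda_{xy}\Phi'\big(F(y)-F(x)\big)&=\nu(x)-\bar\nu(x)\nonumber\\
&=\frac2Z\sinh\frac{U(x)}\eps.\label{eq:EL}
\end{align}
Here edges are counted with multiplicity. Sum \eqref{eq:EL} over a down-set $S$. The edges inside $S$ cancel, and each edge leaving $S$ contributes at most its weight. This proves \eqref{eq:adm}.

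\emph{Step 3: a maximum principle.} Fix $i$. Among ordered pairs $(x,y)$ joined by an edge of dimension $i$, choose one that maximizes $\Delta=F(y)-F(x)$. Then $\Delta\ge0$. We compare the left side of \eqref{eq:EL} at $x$ and at $y$.

For $j\ne i$, the edges $xx'$ of dimension $j$ correspond one to one to the parallel edges $yy'$. The nodes $x'$ and $y'$ are joined in dimension $i$, so $F(y')-F(x')\le\Delta$. This rearranges to
\[
F(y')-F(y)\le F(x')-F(x).
\]
Hence dimension $j$ contributes no more at $y$ than at $x$.

In dimension $i$, the node $x$ has at most one neighbor $x'$ other than $y$. It has the same edge multiplicity, and $F(x')-F(x)\ge-\Delta$. So dimension $i$ contributes at least $0$ at $x$. In the same way it contributes at most $0$ at $y$.

Since $\sinh$ is strictly increasing, \eqref{eq:EL} now gives $U(y)\le U(x)$. That is,
\[
\Delta\le\psi(y)-\psi(x)\le\hat w_i .
\]
This has two consequences. First, $|F(x+e_i)-F(x)|\le w_i$ for all $x$, because for odd $N_i$ a link spans at most two zigzag steps. Second, $U$ does not increase along an edge on which $\ell_i$ increases, because $\psi$ rises by $\hat w_i$ there. Together with the reflection symmetry for even $N_i$, this shows that $\nu$ is unimodal. So $(\lambda,\nu)$ is admissible.

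\emph{Step 4: the cost of $\nu$.} The entropy of $\nu$ is at most $\ln|V|$, and $\eps\ln Z\ge U(0)$. Hence
\[
\sum_x\nu U=\eps\ln Z+\eps\sum_x\nu\ln\nu\ge U(0)-\eps\ln|V|.
\]
Substituting $U=F-\psi$ gives
\begin{equation}\label{eq:c1}
\sum_x\nu\,(\psi-\psi(0))\le\sum_x\nu F-F(0)+\eps\ln|V|.
\end{equation}
Next, multiply \eqref{eq:EL} by $F(x)$ and sum over $x$. The right side becomes $2\sum_x\nu F$. On the left, an edge with difference $\tau$ contributes $-\lambda_{xy}\tau\Phi'(\tau)$, and
\[
\tau\Phi'(\tau)=\Phi(\tau)-\eps^2/\Phi(\tau)\ge|\tau|-\eps .
\]
There are at most $2|V|$ edges in each dimension. So \eqref{eq:H} gives
\begin{equation}\label{eq:c2}
2\sum_x\nu F\le-\sum_i\lambda_i\TV_i(F)+2\eps|V|\sum_i\lambda_i .
\end{equation}
Finally, for odd $N_i$, the difference $|a|-\ell_i(a)$ is $1/2$ at odd positions and $0$ at even ones. By unimodality the odd positions carry mass at most $1/2$. Hence
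\begin{equation}\label{eq:c3}
\sum_iw_i\big(M_i(\nu)-\kappa_i\big)\le\sum_x\nu\,(\psi-\psi(0)).
\end{equation}
Since $-2F(0)=F(t^*)-F(0)$, inequalities \eqref{eq:c1}--\eqref{eq:c3} give \eqref{eq:key}.
\end{proof}

\section{Certificates for $N$-ary $m$-Cubes}\label{app:cert}
From here on $N_i=N$ and $c_i=1$. This appendix collects what the three closed forms have in common.

\subsection{Lower Bounds}
Call a point $(K,\vartheta)$ \emph{certified} if there are $F$ and $w_i^\pm$ as in Lemma \ref{lem:dual} such that, for all $i$,
\begin{gather*}
w_i^++w_i^-=2,\qquad\TV_i(F)\le2K,\\
F(t^*)-F(0)=2m\vartheta .
\end{gather*}
For $k\ge K$, inequality \eqref{eq:dual} gives $2m\vartheta\le2\sum_i(k\lambda_i+\gamma_i)=2m\ta$. So $\theta^*\ge\vartheta$ whenever $k\ge K$. Taking convex combinations of $(F,w^\pm)$ shows that the certified points form a convex set.

\subsection{Upper Bounds}
Let $\omega:\Z_N^{m-1}\to[0,1]$ be a symmetric, nonincreasing function of $|y_1|,\dots,|y_{m-1}|$, with total $W>0$. Let $y^i\in V$ be obtained from $y$ by inserting $0$ as the $i$th coordinate. Put
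\[
\nu=\frac1{mW}\sum_{i,y}\omega(y)\one_{y^i},\qquad\lambda_i=\frac1{2mW}.
\]
This $\nu$ is unimodal. As $y$ varies, $y^i$ runs through the first nodes of the $i$-lines and $\overline{y^i}$ through their last nodes. So a down-set has $\mu_i(S)=\sum_y[\one_S(y^i)-\one_S(\overline{y^i})]$. The pair is therefore admissible if and only if every down-set $S$ satisfies
\begin{equation}\label{eq:Lambda}
\Lambda(S):=\sum_{i,y}(1-\omega(y))\big[\one_S(y^i)-\one_S(\overline{y^i})\big]\ge0 .
\end{equation}
In that case all the $M_i(\nu)$ are equal by symmetry, and Theorem \ref{thm:ub}(a) gives
\begin{equation}\label{eq:load}
\theta^*\le\frac{k+2\sum_y\omega(y)|y|}{2mW}.
\end{equation}

\subsection{The Dense Range}
Let $n'=N-n$, so that $nn'=\lfloor N^2/4\rfloor$. Define $\chi$ on $\Z_N$ by $\chi(j)=2n'j/N$ for $0\le j\le n$ and $\chi(-j)=2nj/N$ for $0\le j\le n'$. The potential $F(x)=\sum_i\chi(x_i)$, with $w_i^+=2n'/N$ and $w_i^-=2n/N$, certifies the point
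\begin{equation}\label{eq:dense}
\big(2nn'N^{m-2},\ nn'/N\big).
\end{equation}
The uniform distribution with $\lambda=0$ has $M_i=nn'/N$. Hence $\theta^*=nn'/N$ for all $k\ge2nn'N^{m-2}$.

\section{Proof of Theorem \ref{thm:cube}}\label{app:cube}
\begin{proof}
\emph{Lower bound.} For an integer $0\le r\le n$, let
\[
F(x)=(r-|x-t^*|)_+-(r-|x|)_+ .
\]
For $m=2$ this is the potential behind the Split-Diamond traffic of \cite{rm}. Since $|t^*|=mn\ge2r$, no link changes both terms, so we may take $w_i^\pm=1$. Each term has $\TV_i$ equal to
\begin{equation}\label{eq:K}
2\sum_{y\in\Z^{m-1}}(r-\|y\|_1)_+=K_r .
\end{equation}
Also $F(t^*)-F(0)=2r$. So $(K_r,r/m)$ is certified for $0\le r\le n$. By convexity, $\theta^*$ is at least the value in \eqref{eq:cube}.

\emph{Upper bound.} Let $0\le r<n$, and let $\omega$ be the indicator of $B=\{y\in\Z_N^{m-1}:|y|\le r\}$. Then $W=b_r$, and \eqref{eq:K} gives $2\sum_y\omega(y)|y|=2rb_r-K_r$. So \eqref{eq:load} matches \eqref{eq:cube}, and it remains to prove \eqref{eq:Lambda}.

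The function $\Lambda$ is additive over nodes, and down-sets are closed under union and intersection. Hence there is a smallest down-set $S$ that minimizes $\Lambda$. It is invariant under permutations of the coordinates. The set $V\setminus\bar S$ is a down-set with the same value of $\Lambda$, so $S\cap\bar S=\emptyset$. Put
\[
S^0=\{y:(y,0)\in S\},\qquad T=\{y:(y,n)\in S\}.
\]
Then $T\subset S^0$ and $\Lambda(S)\ge m(|S^0\setminus B|-|T|)$. We use two facts about a point $y\in T$.
\begin{enumerate}
\item[(i)] Changing any one coordinate of $y$ gives a point of $S^0$. Indeed, swap that coordinate with the last coordinate of $(y,n)$, and use that $S$ is a down-set.
\item[(ii)] $\bar y\notin S^0$, because $(\bar y,0)$ is the reversal of $(y,n)$.
\end{enumerate}
For $m=2$ these facts force $T=\emptyset$, so $\Lambda(S)\ge0$. For $m\ge3$ it suffices to construct an injection from $T\cap B$ into $S^0\setminus(T\cup B)$.

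Let $y\in T\cap B$ and write $z_j=z(y_j)$. Every point of $B$ satisfies
\begin{equation}\label{eq:zsum}
\sum_jz_j\le2r\le N-2 .
\end{equation}
Order the indices by increasing \emph{folded value} $\min(z_j,N-1-z_j)$, breaking ties by index. Reversing coordinates does not change this order. If $z_l\ge(N-1)/2$, then \eqref{eq:zsum} gives $z_j<N-1-z_l$ for every $j\ne l$, so $l$ comes last. Thus every $z_j$, except possibly the last, equals its folded value.

Reverse the coordinates of $y$ one at a time in this order, and let $y'$ be the first point reached that lies outside $T$. It exists by (ii), and it lies in $S^0$ by (i). By (ii) again, $y'\ne\bar y$. So the first index $j$ has been reversed and the last index $l$ has not. As $z_j\le z_l$, the positions of $y'$ sum to at least $N-1-z_j+z_l\ge N-1$. Hence $y'\notin B$.

The map $y\mapsto y'$ is injective. The order of the indices can be read from $y'$, and $y$ is recovered by keeping the last coordinate and replacing every other position by its folded value. This proves \eqref{eq:Lambda}.

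\emph{The range.} The function $(r-\|y\|_1)_+$ on $\R^{m-1}$ is convex on each unit lattice cube. Its integral over such a cube is at most the average of its values at the vertices. So the sum in \eqref{eq:K} is at least the corresponding integral, which gives $K_r\ge(2r)^m/m!$. Take $r=n$.
\end{proof}

\section{Proof of Theorem \ref{thm:square}}\label{app:square}
\begin{proof}
For $m=2$ we have $b_r=2r+1$ and $K_r=2r^2$. Theorem \ref{thm:cube} gives the formula for $k\le2n^2$. The dense range of Appendix \ref{app:cert} gives it for $k\ge2nn'=\lfloor N^2/2\rfloor$. For even $N$ this covers every $k$.

Let $N=2n+1$ and $2n^2\le k\le2n(n+1)$. Take $\omega\equiv1$, for which $\Lambda\equiv0$. Then \eqref{eq:load} gives
\[
\theta^*\le\frac{k+2n(n+1)}{4N},
\]
which is the claimed value with $r=n$. This line passes through the certified points $(2n^2,n/2)$ and \eqref{eq:dense}. So it is also a lower bound on this interval.
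\end{proof}

\section{Proof of Theorem \ref{thm:three}}\label{app:three}
\begin{proof}
Part (b) is the dense range of Appendix \ref{app:cert}. We prove (a), with $N=2n$.

\emph{Lower bound.} Fix an integer $0\le j\le n/2$. For $0\le a\le n$ let $\varphi(a)=(a-n+j)_+-(j-a)_+$. Let $\mathrm{cl}$ denote truncation to the interval $[-j,j]$, and put
\[
F(x)=|x|-\mathrm{cl}\Big(\sum_{i=1}^3\varphi(|x_i|)\Big).
\]
When one $|x_i|$ increases by $1$, the value of $F$ increases by $0$ or $1$. So we may take $w_i^\pm=1$, and the variation of $F$ around a line is twice its increase from $x_i=0$ to $x_i=n$. This gives $F(t^*)-F(0)=3n-2j$ and
\[
\tfrac12\TV_i(F)=\sum_{y\in\Z_N^2}\Big(n-2j+\big|\varphi(|y_1|)+\varphi(|y_2|)\big|\Big).
\]
For $j=0$ this is $P_0$. For $j\ge1$, the values $\varphi(|a|)$ with $a\in\Z_N$ consist of $N-4j$ zeros together with the values of $|a|-j$ on $\Z_{4j}$. Their absolute values sum to $2j^2$. Moreover, by symmetry and \eqref{eq:K}, the sum of $\big||y|-2j\big|$ over $\Z_{4j}^2$ is $K_{2j}$. Hence
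\begin{equation}\label{eq:P}
\tfrac12\TV_i(F)=N^2(n-2j)+4j^2(N-4j)+K_{2j}=P_j .
\end{equation}
So $(P_j,N/4-j/3)$ is certified for $0\le j\le n/2$.

If $j+1\le n/2$, the line \eqref{eq:three} joins the certified points with indices $j$ and $j+1$. For even $n$, equation \eqref{eq:P} gives $P_{n/2}=K_n$, so these segments cover range (a). For odd $n$ and $j=(n-1)/2$, we have $W_j=2n^2$, and \eqref{eq:P} gives
\[
P_j-W_j=2n^2+2(n-1)^2+K_{n-1}=K_n .
\]
In this case $P_{j+1}<K_n$, and the line \eqref{eq:three} joins the point with index $j$ to $(K_n,n/3)$, which Appendix \ref{app:cube} certifies. Convexity gives the lower bound on all of range (a).

\emph{Upper bound.} Fix an integer $0\le j<n/2$. For $y\in\Z_N^2$, let $p$ and $q$ be the smaller and the larger of $|y_1|$ and $|y_2|$. Put
\[
\omega(y)=\begin{cases}
1, & p+q<n\ \text{ or }\ q<n-j,\\
1/2, & p+q=n\ \text{ and }\ q\ge n-j,\\
0, & \text{otherwise.}
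\end{cases}
\]
This is symmetric and nonincreasing in $|y_1|$ and $|y_2|$. Let $R(p)$ be the total of $1-\omega$ over the points with a given $p$. We count it in four cases.
\begin{itemize}
\item $R(0)=1$, from $(0,n)$ and $(n,0)$. Also $R(n)=1$.
\item If $1\le p\le j$, the ranges $q=n-p$, $n-p<q<n$ and $q=n$ contribute $4$, $8(p-1)$ and $4$. So $R(p)=8p$.
\item If $j<p<n-j$, the points with $q\ge n-j$ each contribute $1$. So $R(p)=4(2j+1)$.
\item If $p=n-a$ with $1\le a\le j$, all $8a$ points contribute $1$. So $R(p)=8a$.
\end{itemize}
In particular, $R(p)=R(n-p)$.

Let $S$ be a down-set. Average $\one_S$ over all permutations and sign changes of the coordinates. The result is a symmetric nonincreasing function $G(|x_1|,|x_2|,|x_3|)$. Replacing $\one_S$ by $G$ does not change $\Lambda(S)$, and $|\bar a|=n-|a|$. Therefore
\begin{align*}
\tfrac13\Lambda(S)&=\sum_y(1-\omega)\big[G(0,p,q)-G(n,n-p,n-q)\big]\\
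&\ge\sum_pR(p)\big[G(0,p,n)-G(n,n-p,0)\big]=0 .
\end{align*}
This proves \eqref{eq:Lambda}.

It remains to evaluate \eqref{eq:load}. The total of $1-\omega$ over the points with $q=n$ is $2N-2=N^2-W_0$. For $1\le a\le j$ there are $8(n-a)$ points with $q=n-a$, and $\omega$ has total $8a$ on them. So the total of $1-\omega$ there is $8(n-2a)=W_{a-1}-W_a$. Summing shows that $W=W_j$.

The symmetry of $R$ gives $\sum_y(1-\omega)p=\frac n2(N^2-W_j)$. Also $\sum_y|y|=nN^2$. Hence
\begin{align*}
2\sum_y\omega(y)|y|&=2nN^2-3n(N^2-W_j)\\
&\qquad+2\sum_{a=1}^ja(W_{a-1}-W_a)\\
&=(3n-2j)W_j-\tfrac12N^3+2\sum_{a=0}^{j-1}W_a\\
&=(3n-2j)W_j-P_j .
\end{align*}
Substituting in \eqref{eq:load} gives the value in \eqref{eq:three}.
\end{proof}

\end{document}
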